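# Stepwise Order Determination for Functions of Finite Markov Chains

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $\{Y_t\}$ be a stationary ergodic process with finitely many values, which we call the source. Fit to it probabilistic functions of Markov chains with $k=1,2,\dots$ states. As the sample grows, the normalized maximum log-likelihood for size $k$ converges to a number $h_k$, and $h_1\le h_2\le\cdots$. If one of these models generates the source, the least size that does so is the *order* $n$.

Finesso and Baras [1] proposed to recover $n$ from such limits, given an upper bound on $n$. They assumed positive parameters, an invertible transition matrix and distinct output probabilities. Without an upper bound, the natural procedure is to increase $k$ until the likelihood stops improving. This requires knowing how long $h_k$ can stay constant before $k$ reaches $n$, which is the question studied here.

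Consistent order estimators are known, some with no prior bound. They compare penalized likelihoods or code lengths over all candidate sizes [2], [3], [4], [5]. Another approach compares the likelihood with a universal code [6]. Neither decides whether a tie between nearby sizes means that the order has been reached. For mixtures of independent observations it does, because each added component improves the fit until the order is attained (Leroux [7]). The same property is a hypothesis in Chambaz's theory of stepwise estimators [8, Theorem 3]. We know of no counterpart for hidden Markov models. We show that the property fails for them, and find its exact replacement.

* Suppose the hidden chain is irreducible, its transition matrix is invertible, and its states have distinct output laws. This includes the class of [1]. Then
$$n=\min\{k:\ h_{2k+1}=h_k\}.$$
In this class, $2k+1$ cannot be lowered for any $k$ (theorems 3.1 and 4.1). For $k\ge2$ the examples are periodic and use $2k$ letters.
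* If the output laws are also linearly independent, the exact value is $k+2$. For almost every model, $k+O(\log k)$ suffices (theorems 3.2 and 4.1).
* If either invertibility or distinctness is dropped, no function of $k$ suffices. There are binary sources of finite order and arbitrarily small entropy rate on which no model of a prescribed size beats a fair coin (theorem 4.3).
* For every source of order $n$, a tie $h_{k+m}=h_k$ still forces $h_n-h_k\le m^{-1}\log(nk)$ (theorem 3.3).

Several ingredients have precedents. Identifiability of the order under invertibility and distinctness is proved in [9]; we need a version that uses only letter counts. Our main tool adds rarely visited states to a model, and is a dynamic analogue of the directional derivative for mixtures [10]. The information argument in theorem 3.3 is related to [11]. The dimension count in theorem 4.3 is familiar from the theory of matrix identities, and is used for matrix product states in [12].

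Section 2 defines the models and shows how to enlarge them. Section 3 determines the order. Section 4 gives the counterexamples.

## 2. The class of models

The source $\{Y_t\}_{t\in\mathbb Z}$ takes values in $\mathbf r=\{1,\dots,r\}$, $r\ge2$. Its law is $P$ and its entropy rate is $H$.

**Definition 2.1** A model of size $k$ is a pair $\theta=(A,B)$ of stochastic matrices, of dimensions $k\times k$ and $k\times r$. It is *positive* if all its entries are positive. Put $B_\varepsilon:=\mathrm{diag}(b_{1\varepsilon},\dots,b_{k\varepsilon})$ and $M(\varepsilon):=AB_\varepsilon$. For an initial law $\mu$, let
$$p_{\theta,\mu}(y_1^T):=\mu M(y_1)\cdots M(y_T)e,$$
where $e$ is the column of ones. We write $p_\theta$ when $\mu$ is uniform. Define
$$h_{k,T}:=\frac1T\max_{\theta,\mu}\log p_{\theta,\mu}(Y_1^T),$$
where the maximum is over all models of size $k$.

**Remark 2.2** Let $\theta$ be positive. Products of the positive matrices $M(\varepsilon)$ forget their initial vector exponentially fast, uniformly in the letters [13]. Thus the normalized vectors $e'M(Y_{t-N})\cdots M(Y_t)$ and $M(Y_{t+1})\cdots M(Y_{t+N})e$ converge, as $N\to\infty$, to probability vectors $u_t$ and $v_t$ whose entries are bounded away from zero. By the ergodic theorem,
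$$h(\theta):=\lim_T\frac1T\log p_\theta(Y_1^T)=E\log u_0M(Y_1)e\qquad\text{a.s.}$$
We define $h_k$ as the supremum of $h(\theta)$ over positive models of size $k$.

The consistent family of conditional laws
$$P[X_s^t=x_s^t\mid Y]\ \propto\ u_s(x_s)\prod_{j=s+1}^tM(Y_j)_{x_{j-1}x_j}\;v_t(x_t)\tag{2.1}$$
defines a stationary pair $(X,Y)$, the *posterior process* of $\theta$. Given $Y$, the process $X$ is Markov. Its forward transitions from time $0$ on depend only on $Y_{>0}$, and its backward transitions from time $0$ depend only on $Y_{\le0}$.

**Lemma 2.3**

i) $h_{k,T}\to h_k$ almost surely and in mean, and $h_k\le h_{k+1}$.

ii) Let $Q$ be a process law with $Q(Y_1^T)>0$ a.s. and $E[p_\theta(Y_1^T)/Q(Y_1^T)]\le1$, for all $T$ and all $\theta$ of size $k$. Then almost surely
$$h_{k,T}\le T^{-1}\log Q(Y_1^T)+O(T^{-1}\log T).$$

iii) $h_k\le-H$, with equality if a model of size $k$ generates the source.

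*Proof.* Replace each entry $x$ of a model by $(\lfloor Nx\rfloor+1)/N$ and normalize the rows. This produces at most $(N+1)^{k(k+r)}$ positive models $\theta'$, and every $p_{\theta,\mu}$ is bounded on words of length $T$ by $ke^{(k+r)T/N}\max_{\theta'}p_{\theta'}$. Letting $T\to\infty$ and then $N\to\infty$ gives almost sure convergence in i). The rest of i) holds because $h_{k,T}$ is nondecreasing in $k$ and lies in $[-\log r,0]$.

For ii), take $N=T$ and apply Markov's inequality and the Borel–Cantelli lemma. For iii), take $Q=P$ and use the Shannon–McMillan–Breiman theorem. ∎

**Assumption 2.4** The source is generated by a model $(A^0,B^0)$ of size $n$, started from its invariant law $\pi$, such that:

i) $A^0$ is irreducible;

ii) $A^0$ is invertible;

iii) the rows of $B^0$ are distinct.

This assumption is used only where stated, and is never imposed on the fitted models.

For $g:\mathbf r\to[0,\frac12]$, consider the generating function of the letter counts,
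$$G_P(g):=\sum_{\ell\ge0}E\prod_{t=1}^{\ell}g(Y_t).$$
The same series for a model is $G_{\theta,\mu}(g)=\mu\big(I-A\sum_\varepsilon g(\varepsilon)B_\varepsilon\big)^{-1}e$. Put
$$\Delta_k:=\min_{\theta,\mu}\ \max_g\ |G_P(g)-G_{\theta,\mu}(g)|,$$
with $\theta$ of size $k$. The extrema are attained, by continuity and compactness.

**Theorem 2.5** Under assumption 2.4, $\Delta_k>0$ for every $k<n$.

*Proof.* Suppose $\Delta_k=0$. Then $G_P=G_{\theta,\mu}$ as rational functions on $\mathbb R^r$, for some model of size $k$. By iii), there is $c\in\mathbb R^r$ such that the numbers $\gamma_j=\sum_\varepsilon b^0_{j\varepsilon}c(\varepsilon)$ are distinct. Let $\Gamma=\mathrm{diag}(\gamma_j)$ and restrict to $g=x+yc$, with $x,y$ scalar. The restriction is
$$G(x,y)=\pi\big(I-A^0(xI+y\Gamma)\big)^{-1}e.$$
Since $(A^0)^{-1}e=e$, for generic $(x,y)$ we have
$$\lim_{t\to\infty}t\,G(tx,ty)=-\sum_{j=1}^n\frac{\pi_j}{x+y\gamma_j}.$$

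The model of size $k$ expresses $G$ as a ratio of polynomials whose denominator has degree at most $k$. The limit is finite and nonzero, so it is the ratio of their leading homogeneous parts. Every $\pi_j$ is positive. Hence the leading part of the denominator is divisible by the $n$ nonproportional forms $x+y\gamma_j$, and $k\ge n$. ∎

We next describe a way of adding states to a positive model $\theta$ of size $k$.

**Definition 2.6** A *detour* of size $m$ consists of $m$ new states $z$, each with a type $\tau(z)\in\{1,\dots,k\}$, and nonnegative numbers $\alpha(i,z)$, $\gamma(z,z')$, $\zeta(z,\varepsilon)$, $\beta(z)$. Its weights are
$$w_\ell(x_0^\ell,y_1^\ell):=\sum\alpha(x_0,z_1)\zeta(z_1,y_1)\gamma(z_1,z_2)\zeta(z_2,y_2)\cdots\zeta(z_\ell,y_\ell)\beta(z_\ell),$$
summed over sequences with $\tau(z_t)=x_t$. We require $\sum_{\ell\ge1}\ell\max w_\ell\le L$ for some $0<L<\infty$, and put $w:=\sum_{\ell\ge1}w_\ell$.

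Write $Ew$ for the mean of $w$ under the posterior process. Write $E^\circ w$ for its mean when states and letters are generated by $\theta$, started from the law of $X_0$ in the posterior process.

**Lemma 2.7** For every source, every positive $\theta$ of size $k$ and every detour of size $m$,
$$h_{k+m}\ \ge\ h(\theta)+\frac{(Ew-E^\circ w)_+^2}{10L^2}.$$

*Proof.* We may assume $\delta:=Ew-E^\circ w>0$. Put $s=\delta/(5L^2)$, so that $sL\le1/5$, and $R_i=E^\circ[w\mid X_0=i]\le L$. Delete the new states that occur in no nonzero term of any $w_\ell$. For old states $i,j$ and new states $z,z'$, define
$$\begin{aligned}
\hat a_{ij}&=(1-sR_i)a_{ij},&\hat a_{iz}&=s\alpha(i,z)a_{i\tau(z)},\\
\hat a_{zj}&=\beta(z)\hat a_{\tau(z)j},&\hat a_{zz'}&=\beta(z)\hat a_{\tau(z)z'}+\gamma(z,z')a_{\tau(z)\tau(z')},\\
\hat b_{i\varepsilon}&=b_{i\varepsilon},&\hat b_{z\varepsilon}&=\zeta(z,\varepsilon)b_{\tau(z)\varepsilon}.
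\end{aligned}$$

We first normalize these weights. Let $c_\sigma=\sum_\varepsilon\hat b_{\sigma\varepsilon}$ for each state $\sigma$. Put $\psi=1$ on old states. On new states put $\psi=\sum_{j\ge0}\Gamma^j\beta$, where $\Gamma_{zz'}=\gamma(z,z')a_{\tau(z)\tau(z')}c_{z'}$. Then
$$R_i=\sum_z\alpha(i,z)a_{i\tau(z)}c_z\psi_z.$$
Since $\theta$ is positive and the $R_i$ are finite, $0<\psi_z<\infty$ for every remaining new state. Substitution gives $\sum_{\sigma'}\hat a_{\sigma\sigma'}c_{\sigma'}\psi_{\sigma'}=\psi_\sigma$. Therefore
$$a'_{\sigma\sigma'}=\hat a_{\sigma\sigma'}c_{\sigma'}\psi_{\sigma'}/\psi_\sigma,\qquad b'_{\sigma\varepsilon}=\hat b_{\sigma\varepsilon}/c_\sigma$$
is a model of size at most $k+m$. On paths that begin and end in old states, the normalizing factors cancel.

Start this model uniformly on the old states, and let $p'$ be its law. Keep only paths ending in an old state, and group them by their sequence of types $x_0^T$. They make detours on disjoint subintervals of $[1,T-1]$. Hence
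$$p'(Y_1^T)\ge\frac1k\sum_{x_0^T}W_{T-1}\prod_{t=1}^T(1-sR_{x_{t-1}})M(Y_t)_{x_{t-1}x_t},$$
where $W_0=1$ and
$$W_t=W_{t-1}+s\sum_{\ell\le t}w_\ell(x_{t-\ell}^t,Y_{t-\ell+1}^t)W_{t-\ell}.$$
By (2.1), $k^{-1}\prod_tM(Y_t)_{x_{t-1}x_t}$ is at least a positive constant, independent of $T$, times $p_\theta(Y_1^T)P[X_0^T=x_0^T\mid Y]$. Jensen's inequality gives
$$E\log p'(Y_1^T)\ge E\log p_\theta(Y_1^T)+E\log W_{T-1}+TE\log(1-sR_{X_0})-O(1).$$

We have $W_{t-1}\le W_t\le(1+sL)W_{t-1}$, so $W_{t-\ell}/W_{t-1}\ge1-\ell sL$. Using $\log(1+x)\ge x-x^2/2$ for $x\ge0$, we obtain
$$\log\frac{W_t}{W_{t-1}}\ge s\sum_{\ell\le t}w_\ell(X_{t-\ell}^t,Y_{t-\ell+1}^t)-\frac32s^2L^2.$$
Also $E\log(1-sR_{X_0})\ge-sE^\circ w-s^2L^2$. Divide by $T$, and use stationarity and lemma 2.3 i). This yields $h_{k+m}\ge h(\theta)+s\delta-\frac52s^2L^2$, which is the claim. ∎

The constant in lemma 2.7 does not depend on $\theta$. We can therefore let $\theta$ approach the boundary of the parameter space.

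**Corollary 2.8** Suppose $h_{k+m}=h_k$. Let $\theta_j$ be positive models of size $k$ with $h(\theta_j)\to h_k$. Along a subsequence, the posterior laws of $(X_0^m,Y_1^m)$ converge to the joint law of states and letters in a model of size $k$. In particular, that model reproduces $P$ on words of length $m$.

*Proof.* Pass to a subsequence along which both the models and these posterior laws converge. The indicator of any given $(x_0^m,y_1^m)$ is the weight of a detour whose $m$ states are arranged in a line, with $L=m$. By lemma 2.7, the limiting posterior law is pointwise at most the limiting model law. Both have mass one, so they coincide. ∎

## 3. Order Determination

**Theorem 3.1** For every source and every $k$,
$$h_{2k+1}-h_k\ \ge\ \frac{\Delta_k^2}{160k^2}.$$
Under assumption 2.4 the order is $n$, and $h_{2k+1}=h_k$ if and only if $k\ge n$.

*Proof.* Fix a positive $\theta$ of size $k$, and let $\mu$ be the law of $X_0$ in its posterior process. Choose $g$ so that $d:=G_P(g)-G_{\theta,\mu}(g)$ satisfies $|d|\ge\Delta_k$. We use $k+1$ detours, each with $L=2$.

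The first has one new state of each type, with $\alpha=\gamma=\beta=1$ and $\zeta(z,\cdot)=g$. Its weights are $g(y_1)\cdots g(y_\ell)$, so $Ew-E^\circ w=d$.

For each $j\in\{1,\dots,k\}$, modify this detour as follows. Set $\beta=0$ on its $k$ states. Add one state of type $j$, with $\zeta=\frac12-g$, with $\beta=1$, with all incoming $\alpha,\gamma$ equal to $1$, and with all outgoing $\gamma$ equal to $0$. The result has size $k+1$ and weights
$$w^{(j)}_\ell=g(y_1)\cdots g(y_{\ell-1})\big(\tfrac12-g(y_\ell)\big)\mathbf 1\{x_\ell=j\}.$$
Summing over $j$ removes the hidden states:
$$\sum_jw^{(j)}=1-\frac12\sum_{\ell\ge0}\prod_{t=1}^\ell g(y_t).$$
Thus the $k$ differences $Ew^{(j)}-E^\circ w^{(j)}$ add up to $-d/2$.

Whatever the sign of $d$, one of the detours has $Ew-E^\circ w\ge\Delta_k/(2k)$. Apply lemma 2.7 and take the supremum over $\theta$. The last assertion follows from theorem 2.5 and lemma 2.3 iii). ∎

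**Theorem 3.2**

i) If assumption 2.4 holds and the rows of $B^0$ are linearly independent, then $h_{k+2}>h_k$ for all $k<n$.

ii) Fix $n$ and $r$. For Lebesgue almost every $(A^0,B^0)$ of size $n$, the source it generates satisfies $h_{k+2\ell}>h_k$ whenever $k<\min(n,r^\ell)$.

*Proof.* If $h_{k+2\ell}=h_k$, corollary 2.8 shows that the matrix $(P(uv))_{u,v\in\mathbf r^\ell}$ factors through $\mathbb R^k$, and so has rank at most $k$. For $\ell=1$ this matrix is $(B^0)'\mathrm{diag}(\pi)A^0B^0$. In case i) it has rank $n$.

For ii), its minors are rational functions of $(A^0,B^0)$, defined whenever $A^0$ is irreducible. It suffices to find one such model for which the rank exceeds $k$. By Lempel's theorem [14], for each $N\le r^\ell$ there is a cyclic word of length $N$ whose $N$ windows of length $\ell$ are distinct. Take $N=k+1$ and let the source run through this cycle. Split states to bring the size up to $n$. The matrix then has exactly $k+1$ nonzero entries, in distinct rows and columns. ∎

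Without assumption 2.4, a long tie still shows that little likelihood remains to be gained.

**Theorem 3.3** For any source, let $\mathcal I$ be the mutual information between $Y_{\le0}$ and $Y_{>0}$. If $h_{k+m}=h_k$ with $m\ge1$, then
$$-H-h_k\le\frac{\mathcal I+\log k}{m}.$$
If the source has order $n$, this gives $h_n-h_k\le m^{-1}\log(nk)$.

*Proof.* Let $V_t=(X_t,Y_t)$ be the posterior process of a positive model of size $k$. Let $H_V$ be its entropy rate, and put $F=H(X_1|X_0)+H(Y_1|X_1)$.

Consider the model with parameters $P[X_1=j\mid X_0=i]$ and $P[Y_1=\varepsilon\mid X_1=j]$. The divergence rate of $V$ from the joint law of this model is $F-H_V$. Discarding the states cannot increase divergence, so
$$-H-h_k\le F-H_V.$$

Given $X_0$ and $Y$, the past and future of $X$ are independent, and their laws involve only $Y_{\le0}$ and $Y_{>0}$ respectively (remark 2.2). Consequently
$$I(V_{>0};V_{\le0}\mid X_0)\le I(Y_{>0};Y_{\le0}\mid X_0)\le\mathcal I+\log k,$$
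and
$$mH_V=H(V_1^m\mid V_{\le0})\ge H(V_1^m\mid X_0)-\mathcal I-\log k.$$
Along the subsequence of corollary 2.8, the law of $(X_0,V_1^m)$ tends to that of a stationary model. Hence $H(V_1^m\mid X_0)-mF\to0$, which proves the bound.

For a source of order $n$, the past and future are independent given the hidden state, so $\mathcal I\le\log n$. ∎

We now pass to the data.

**Theorem 3.4** Let $c_T>0$ satisfy $c_T\to0$ and $Tc_T/\log T\to\infty$. Define
$$\hat n_T:=\min\{k:\ h_{2k+1,T}-h_{k,T}\le c_T\}.$$
Under assumption 2.4, almost surely $\hat n_T=n$ for all large $T$. For those $T$, the search involves no model of size greater than $2n+1$.

*Proof.* The minimum exists because $h_{k,T}$ is bounded and monotone in $k$. For $k<n$, the difference converges to a positive number by theorem 3.1. For $k=n$ it is $O(T^{-1}\log T)$, by lemma 2.3 ii) with $Q=P$ and the inequality $h_{n,T}\ge T^{-1}\log P(Y_1^T)$. ∎

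## 4. Counterexamples

**Theorem 4.1** For every $k\ge1$:

i) there is a source satisfying assumption 2.4, with $n>2k$ and $h_{2k}=h_k$;

ii) there is a source satisfying assumption 2.4, with linearly independent rows of $B^0$, with $n>k+1$ and $h_{k+1}=h_k$.

*Proof.* Steps 1–5 prove i), and also ii) for $k\ge2$. Step 6 treats the remaining case.

*Step 1: the source.* Let $\sigma$ be a permutation of $\mathbb Z/N$, and let $b:\mathbb Z/N\to[-\frac12,\frac12]$ be injective. At each time a hidden variable $\xi$ moves to $\sigma\xi$ with probability $\eta$, and otherwise is *reset* to an independent uniform value. It emits a sign $Z_t=\pm1$ with mean $b(\xi_t)$. Let $\phi_t=\phi_0+t\in\mathbb Z/k$ be a phase, with $\phi_0$ uniform and independent of the rest. The source is $Y_t=(\phi_t,Z_t)$.

For $0<\eta<1$, the transition matrix of $\xi$ is positive. It is invertible, since on mean-zero functions it acts as $\eta$ times a permutation. Thus the hidden chain $(\phi,\xi)$ satisfies assumption 2.4, with $n=kN$.

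For a finite nonempty $S\subset\mathbb Z$, put $\nu(S)=N^{-1}\sum_\xi\prod_{t\in S}b(\sigma^t\xi)$. This is invariant under translation of $S$.

For ii), take $N=2$, $\sigma$ the identity, $b=\pm\frac12$ and $K=k+1$. Then $\nu$ vanishes on singletons, and $B^0$ is invertible.

For i), take $K=2k$ and
$$N=3^{2k}+1,\qquad\sigma\xi=3\xi,\qquad b(\xi)=\tfrac12\cos(1+2\pi\xi/N).$$
The function $b$ is injective because $\pi$ is irrational. For nonempty $S\subset\{0,\dots,2k\}$, a sum $\sum_{t\in S}\pm3^t$ is nonzero and has modulus below $2N$. By uniqueness of balanced ternary expansions, it can equal $\pm N$ only when $S=\{0,2k\}$. Expanding the cosines, we find for these sets that
$$\nu(\{0,2k\})=\tfrac18\cos2<0,\qquad\nu(S)=0\ \text{ otherwise}.\tag{4.1}$$

A model of size $k$ can follow the phase and emit fair signs, so $h_k\ge-\log2$. It remains to prove that $h(\theta)\le-\log2$ for all positive $\theta$ of size $K$, once $\eta$ is small. Below, $C$ denotes constants that depend only on $k$.

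*Step 2: expansion between resets.* Fix $\theta$. For $z\in\{\pm1\}^\ell$ and nonempty $S\subset[1,\ell]$, define the following functions of the past $Y_{\le0}$:
$$q_\ell(z)=u_0M(\phi_1,z_1)\cdots M(\phi_\ell,z_\ell)e,\qquad c_\ell(S)=\sum_zq_\ell(z)\prod_{t\in S}z_t,$$
$$D_\ell=-2^{-\ell}\sum_z\log\big(2^\ell q_\ell(z)\big).$$
Let $|q_\ell|\le1$ be the mass of $q_\ell$. Then $D_\ell$ is $-\log|q_\ell|$ plus the divergence of the uniform law from $q_\ell/|q_\ell|$. With Pinsker's inequality this gives
$$1-|q_\ell|\le D_\ell,\qquad c_\ell(S)^2\le2D_\ell.\tag{4.2}$$

For a function $F$ of the past, let $F^z$ be its value after the past has been extended by the signs $z$, with the correct phases. Each sign has conditional probability at least $\frac14$. By stationarity,
$$\sum_{z\in\{\pm1\}^t}EF^z\le4^tEF\qquad(F\ge0).\tag{4.3}$$
Put $d=ED_1$. The chain rule $D_\ell=\sum_{t=0}^{\ell-1}2^{-t}\sum_{|z|=t}D_1^z$ gives $ED_\ell\le2^\ell d$.

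The resets cut time into blocks. A block of length $\ell$ begins at time $1$ with probability $(1-\eta)^2\eta^{\ell-1}$. Given this event, the past has its stationary law, and $Z_1^\ell$ is independent of it, with law
$$2^{-\ell}\Big(1+\sum_{S\ne\emptyset}\nu(S)\prod_{t\in S}z_t\Big).$$
Sum the log-likelihood block by block. A block contributes $\log(2^\ell q_\ell(Z_1^\ell))$ to its excess over the fair-sign model. Using $\log x\le x-1$ for $\ell\ge2$, we obtain
$$\frac{h(\theta)+\log2}{(1-\eta)^2}\le-d+\sum_{\ell\ge2}\eta^{\ell-1}\sum_{\emptyset\ne S\subset[1,\ell]}\nu(S)\,Ec_\ell(S).\tag{4.4}$$

*Step 3: assigning states to phases.* Say that a state of $\theta$ *belongs* to a phase if it emits that phase with probability greater than $\frac12$. A state belongs to at most one phase.

If some phase has no state, then $|q_k|\le\frac12$, so $d\ge2^{-k}\log2$. The series in (4.4) is at most $C\eta$, and we are done. Assume from now on that every phase has a state.

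Run $\theta$ from $u_0$ for $\ell$ steps. Let $\mathcal F$ be the event that all emitted phases are correct. Let $\mathcal G\subset\mathcal F$ require also that the state at each time $1,\dots,\ell$ belongs to the current phase. At the first state that does not, a wrong phase is emitted with probability at least $\frac12$. Hence
$$\Pr(\mathcal F\setminus\mathcal G)\le\Pr(\mathcal F^c)\le D_\ell.$$
Let $\tilde E$ denote expectation given $\mathcal G$, and let $\tilde c(S)$ be the corresponding mean of the product of the signs in $S$. By (4.2) and $|\tilde c|\le1$,
$$|c_\ell(S)-\tilde c(S)|\le3D_\ell,\qquad\tilde c(S)^2\le CD_\ell.\tag{4.5}$$
Given $\mathcal G$, the states $X_1,\dots,X_\ell$ form an inhomogeneous Markov chain. The signs are independent given the states, with means $f(X_t)$ for a fixed function $f$ with $|f|\le1$.

*Step 4: some phase has exactly one state.* At that phase $X_t$ is deterministic given $\mathcal G$. We claim that each $S$ with $\nu(S)\ne0$ splits into two nonempty sets with independent signs.

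In case i), this holds because $S$ has diameter at least $2k$. In case ii), at most one phase has two states, so this step always applies. Moreover $|S|\ge2$, and the state is deterministic at time $\min S$ or $\min S+1$.

Thus $\tilde c(S)$ is a product of two coefficients, and (4.5) gives $|c_\ell(S)|\le CD_\ell$. For small $\eta$, the right side of (4.4) is at most $-d+C\eta d\le0$.

*Step 5: every phase has exactly two states.* This is the only possibility left, and it arises only in case i). Label the two states of each phase $0$ and $1$. Let $\bar X_t$ be $X_t$ standardized under $\tilde E$, and put
$$\lambda_t=\tilde E[f(X_t)\bar X_t],\qquad g_t=\tilde E[f(X_t)\bar X_t^2],\qquad\rho_{st}=\tilde E[\bar X_s\bar X_t].$$
Then $|g_t|\le1$. Since $1,\bar X_t$ is an orthonormal basis for the functions of $X_t$, we have $\rho_{su}=\rho_{st}\rho_{tu}$ for $s<t<u$.

Set $\kappa(\{t\})=\tilde c(\{t\})$. For $S=\{t_1<\dots<t_p\}$ with $p\ge2$, set
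$$\kappa(S)=\lambda_{t_1}g_{t_2}\cdots g_{t_{p-1}}\lambda_{t_p}\,\rho_{t_1t_p}.$$
For a pair, $\kappa$ is the covariance of the two signs. Expanding conditional expectations in the bases $1,\bar X_{t_j}$, successively from the left, gives
$$\tilde c(S)=\kappa(S)+\sum_{j=1}^{p-1}\kappa(\{t_1,\dots,t_j\})\,\tilde c(\{t_{j+1},\dots,t_p\}).$$
We have $|\kappa(S)|\le|\kappa(\{t_1,t_p\})|\le C\sqrt{D_\ell}$ by (4.5). Therefore
$$|c_\ell(S)-\kappa(S)|\le C\ell D_\ell.\tag{4.6}$$

Let $f_t$ be the difference of the values of $f$ on the two states of phase $\phi_t$. Then $\kappa(\{s,t\})=f_sf_t\,\mathrm{Cov}(X_s,X_t)$. The covariance of two $0$–$1$ variables is the determinant of their joint probability matrix. For $X_t$ and $X_{t+2k}$, that matrix is, up to positive diagonal factors, the *square* of the $2\times2$ matrix of path weights over one period. Hence
$$\gamma_t:=\kappa(\{t,t+2k\})=f_t^2\,\mathrm{Cov}(X_t,X_{t+2k})\ge0.$$

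The regression of one $0$–$1$ variable on another has slope in $[-1,1]$. By the Markov property, when $t-s\ge2k$ the number $|\mathrm{Cov}(X_s,X_t)|$ is at most both $\mathrm{Cov}(X_s,X_{s+2k})$ and $\mathrm{Cov}(X_{t-2k},X_t)$. Thus every $S$ of diameter at least $2k$ satisfies
$$|\kappa(S)|\le\sqrt{\gamma_{\min S}\,\gamma_{\max S-2k}}.\tag{4.7}$$

Let $R=c_{2k+1}(\{1,2k+1\})$. By (4.6) and $\gamma_1\ge0$, we have $R\ge-CD_{2k+1}$, and so
$$ER\ge E|R|-Cd.\tag{4.8}$$
For $t+2k\le\ell$, the coefficient $c_\ell(\{t,t+2k\})$ differs from
$$c_{t+2k}(\{t,t+2k\})=\sum_{|z|=t-1}q_{t-1}(z)R^z$$
by at most $|q_{t+2k}|-|q_\ell|\le D_\ell$. By (4.3) and (4.6), $E\gamma_t\le C^\ell(E|R|+d)$. By (4.6) and (4.7), the same form of bound holds for $E|c_\ell(S)|$ whenever $\nu(S)\ne0$.

In (4.4), the terms with $2\le\ell\le2k$ vanish by (4.1), and the term $\ell=2k+1$ equals $\frac18\eta^{2k}(\cos2)ER$. Using (4.8), the right side of (4.4) is at most
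$$-d+C\eta^{2k}d-\tfrac18|\cos2|\,\eta^{2k}E|R|+C\eta^{2k+1}(E|R|+d).$$
This is nonpositive for small $\eta$, uniformly in $\theta$.

*Step 6: case ii) with $k=1$.* Let $Y$ be the Markov chain on $\mathbb Z/3$ with transition probabilities $\frac13(1+\Sigma_{\varepsilon\varepsilon'})$, where $\Sigma_{\varepsilon,\varepsilon\pm1}=\pm\frac12$ and $\Sigma_{\varepsilon\varepsilon}=0$. Its transition matrix is invertible, $B^0=I$, and $h_1=-\log3$.

For a positive $\theta$ of size $2$, the quantity $E[3^Tp_\theta(Y_1^T)]$ is $O(\rho^T)$, where $\rho$ is the Perron eigenvalue of
$$\mathcal T_{(i,\varepsilon),(j,\varepsilon')}=a_{ij}b_{j\varepsilon'}(1+\Sigma_{\varepsilon\varepsilon'}).$$
Every two-state chain is reversible for its invariant law $\mu$. In the inner product with weights $\mu_ib_{i\varepsilon}$, the matrix $\mathcal T$ is therefore a self-adjoint Markov operator plus a skew-adjoint operator. Evaluating its quadratic form at the Perron vector gives $\rho\le1$. By Jensen's inequality, $h(\theta)\le-\log3$. ∎

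Theorems 3.1 and 4.1 combine as follows.

**Corollary 4.2** Let $f(k)>k$ be integer valued. The rule $\min\{k:h_{f(k)}=h_k\}$ returns the order of every source satisfying assumption 2.4, on every finite alphabet, if and only if $f(k)\ge2k+1$ for all $k$.

Finally, neither ii) nor iii) can be removed from assumption 2.4.

**Theorem 4.3** Let $K\ge2$ and $0<\delta<\frac12\log2$. There are binary sources with entropy rate $H<\delta$, generated by models of size $\exp(O_\delta(K^2\log K))$, of each of the following kinds:

i) the model is positive, the rows of $B^0$ are distinct, and $h_1=\dots=h_K=-\log2$;

ii) $A^0$ is irreducible and invertible, and $h_2=\dots=h_K<-\log2+\delta$.

In both cases the order exceeds $K$.

*Proof.* Call a law on binary words of length $T$ *neutral* if
$$E[M_{Y_1}\cdots M_{Y_T}]=2^{-T}(M_0+M_1)^T$$
for all real $2K\times2K$ matrices $M_0,M_1$. The uniform law is neutral. So are mixtures and independent concatenations of neutral laws.

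To a word $y$ of length $L$, associate the coefficients of all entries of all products $M_{y_s}\cdots M_{y_t}$, $1\le s\le t\le L$, viewed as polynomials in the $8K^2$ matrix entries. They form a vector of dimension at most $N=4K^2L^2(L+1)^{8K^2}$. By Carathéodory's theorem, some law on at most $N+1$ words gives this vector the same mean as the uniform law. Its restriction to every subinterval is neutral.

Concatenate independent words with this law, and choose the origin uniformly. All windows of the resulting stationary source $Y$ are neutral. It has an irreducible model with deterministic outputs, whose states are the pairs (word, position). Its entropy rate is at most $L^{-1}\log(N+1)$, which is below $\delta$ for some $L=O_\delta(K^2\log K)$. The size bound follows.

The entropy rate is the infimum of the continuous functions $H(Y_1^T)/T$. It therefore stays below $\delta$ under the small perturbations that follow.

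For i), redraw the state from the invariant law with a small probability at each step, and flip each letter independently with a small probability. The model is now positive. Redrawing produces mixtures of independent concatenations. Flipping replaces $M_0,M_1$ by two matrices with the same sum. Both operations preserve neutrality. Hence $E[2^Tp_\theta(Y_1^T)]=1$ for every model of size $K$, and lemma 2.3 ii) gives $h_K\le-\log2\le h_1$. To make the output laws distinct, split each state into two equally likely copies and perturb their output laws in opposite directions. This leaves the source unchanged.

For ii), return to the unperturbed source $Y$ and replace its transition matrix $A$ by $\lambda I+(1-\lambda)A$. This matrix is invertible for all small $\lambda>0$. The new source $Y'$ repeats each letter of $Y$ a geometric number of times. For matrices of small norm, put $N_y=M_y(I-\lambda M_y)^{-1}$. Then
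$$\sum_{T\ge1}E[M_{Y'_1}\cdots M_{Y'_T}]=\sum_{j\ge1}(1-\lambda)^{j-1}E[N_{Y_1}\cdots N_{Y_j}].$$
The right side is the same as when $Y$ is a fair coin. In that case $Y'$ is the symmetric Markov chain $Q$ with holding probability $(1+\lambda)/2$. Comparing homogeneous parts, $Y'$ and $Q$ give the same mean to every product of $2K\times2K$ matrices.

For $\theta$ of size $K$, the ratio $p_\theta/Q$ is a linear function of such a product: use the matrices $M(y)\otimes J_y$, where $(J_y)_{ab}=\mathbf 1\{b=y\}/Q(b|a)$. Its mean under $Y'$ is therefore $1$. Since $Q$ has a model of size $2$, lemma 2.3 ii) gives
$$h_2=h_K=E\log Q(Y'_1|Y'_0)\le\log\frac{1+\lambda}2.$$
For small $\lambda$ this is below $-\log2+\delta$.

In both cases $h_K<-H$, so the order exceeds $K$. ∎

**Remark** For $k=1$, the source in theorem 4.1 i) is binary and positive, with invertible transitions and distinct output probabilities. Stopping at the first tie therefore fails for sources of the kind considered in [1]. For $k\ge2$ our examples have zero entries, and we do not claim that $2k+1$ is optimal among positive sources. We also leave open whether one added state suffices for almost every source.

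## References

[1] Finesso, L., Baras, J. S., *Order determination for functions of finite Markov chains*, Proc. 26th Conference on Decision and Control, 1987.

[2] Finesso, L., *Consistent estimation of the order for Markov and hidden Markov chains*, Ph.D. thesis, University of Maryland, 1990.

[3] Kieffer, J. C., IEEE Trans. Inform. Theory, 39, 1993, pp. 893–902.

[4] Gassiat, E., Boucheron, S., IEEE Trans. Inform. Theory, 49, 2003, pp. 964–980.

[5] Fuh, C.-D., Pang, T., *Bayesian information criterion for general hidden Markov models: consistency and optimal error exponents*, arXiv:2612.43516.

[6] Ziv, J., Merhav, N., IEEE Trans. Inform. Theory, 38, 1992, pp. 61–65.

[7] Leroux, B. G., Ann. Statist., 20, 1992, pp. 1350–1360.

[8] Chambaz, A., Ann. Statist., 34, 2006, pp. 1166–1203.

[9] Alexandrovich, G., Holzmann, H., Leister, A., Biometrika, 103, 2016, pp. 423–434.

[10] Lindsay, B. G., Ann. Statist., 11, 1983, pp. 86–94.

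[11] Sharan, V., Kakade, S., Liang, P., Valiant, G., *Prediction with a short memory*, Proc. 50th ACM Symposium on Theory of Computing, 2018.

[12] Navascués, M., Vértesi, T., Quantum, 2, 2018, article 50.

[13] Baum, L. E., Petrie, T., Ann. Math. Statist., 37, 1966, pp. 1554–1563.

[14] Lempel, A., J. Combin. Theory Ser. A, 10, 1971, pp. 253–258.
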